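# FLINT: Optimal smoothing, and when it beats root-$N$, in high-dimensional Gaussian function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In function-on-scalar regression the coefficient functions are often placed in a Hilbert space $\mathbb K$ that is smaller than the space $\mathbb H$ of the data. Selection methods built on this idea are known to match least squares on the true predictors. We determine how much better one can do. We assume Gaussian errors, Gaussian predictors with a known, well-conditioned covariance, coefficients in the unit ball of $\mathbb K$, and $N\gtrsim I_0\log I$ subjects, where $I_0$ of the $I$ predictors are relevant.

Our method, FLINT, estimates each coefficient as well, up to a constant factor, as any procedure that knows the error covariance and all other coefficients. This holds for every kernel and every error covariance when each curve is recorded by at most $N/50$ common measurements. We then take Sobolev coefficients in a white noise model, with errors built from rough components of variance $k^{-a}$, $a>1$, and find the minimax rate at every noise level. As the measurement noise vanishes, the squared error falls past the usual limit $1/N$ down to $N^{-a}$. For fully observed curves, effects of squared size $N^{-a}\log I$ can be selected exactly.

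## 1 Introduction

Genetic and biomedical studies now record whole curves on each subject, together with far more scalar predictors than subjects. The effects of these predictors are usually believed to be more regular than the curves themselves. Parodi and Reimherr (2018) built this belief into their method, FLAME, by placing the parameters in a space $\mathbb K$ and the data in a larger space $\mathbb H$. Their simulations show large gains from doing so. Their strongest theorem, however, says that FLAME is asymptotically equivalent to least squares on the true predictors, an estimator that makes no use of $\mathbb K$. They also remark that least squares cannot be the right oracle for stronger norms, such as those involving derivatives. This paper asks what the right oracle is, whether it can be attained, and how much the gap between $\mathbb K$ and $\mathbb H$ is worth.

For densely observed curves, existing theory suggests that the gap does not improve the $\mathbb H$-norm rate. The function-on-scalar lasso (Barber et al., 2017), its adaptive version (Fan and Reimherr, 2017), FLAME and AFSSEN (Mirshani and Reimherr, 2021) all have guarantees on the scale $1/N$ in squared error. The selection theorems for FLAME and AFSSEN ask for squared signals much larger than $I_0^2\log(I)/N$. With $m$ randomly placed noisy measurements per curve and smoothness $\alpha$, Cai and Yuan (2011) and Reimherr et al. (2023) obtained the minimax rate
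$$(Nm)^{-2\alpha/(2\alpha+1)}+N^{-1};\tag{1}$$
see Gupta and Sriperumbudur (2026) for a recent treatment. The term $N^{-1}$ is commonly read as the price of variation between subjects, but it comes from a worst case over error covariances. Chen et al. (2016) tried to exploit the actual covariance by pre-whitening, which Parodi and Reimherr found unreliable on dense grids. Zhou and Zhang (2026) study oracle power for sparse mean models when a consistent covariance learner is available.

Our contributions, under the assumptions in the abstract, are as follows. We introduce *FLINT*, for *filtered linear estimation with a noise-cancelling transform*, which learns a linear filter of the curves jointly with a sparse regression. Theorem 1 shows that FLINT attains the minimax risk of each individual error covariance, up to a constant, without knowing that covariance. This covers derivatives and point values too. It requires at most $N/50$ common measurements per curve, or a tail condition in the white noise model. Theorem 2 identifies the part of a known covariance that cannot be filtered out of fully observed curves. Theorem 3 replaces (1) by a new rate, with matching bounds for all $m$, in the white noise model with errors built from rough components. For such errors and fully observed curves, the least squares oracle loses a power of $N$, even though the errors are identically distributed and independent of the predictors.

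Several ingredients are borrowed. Using signal-free parts of a response as covariates goes back to growth curve analysis (Rao, 1965; Khatri, 1966) and reappears with negative control genes (Gagnon-Bartsch and Speed, 2012). A growing number of control variates can beat root-$N$ in Monte Carlo integration (Oates et al., 2017; Portier and Segers, 2019), and Delaigle and Hall (2012) found a related effect in functional classification. Here no part of the response need be free of signal, and neither the covariance nor the support is known. Our target function combines optimal scoring (Hastie et al., 1995) with the square-root lasso (Belloni et al., 2011). The correction step follows Javanmard and Montanari (2018) and Ndaoud and Tsybakov (2020). The lower bound in Theorem 1 uses a known Gaussian prior argument (Juditsky and Nemirovski, 2018; Pathak et al., 2024), and the operator in Theorem 2 is due to Ando (1976).

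Section 2 gives the model and the target function, Section 3 the algorithm, and Section 4 the theory. Proofs are in the supplemental material.

## 2 Background and Methodology

Let $\mathbb H$ be a real separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $\{v_j\}$. Let $P_J$ be the projection onto $v_1,\dots,v_J$. Let $K=\sum_j\theta_jv_j\otimes v_j$ with $\theta_j\ge0$ and $\theta_j\to0$. Put $\mathbb K=K^{1/2}\mathbb H$, with $\|h\|_{\mathbb K}^2=\sum_j\langle h,v_j\rangle^2/\theta_j$. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert–Schmidt norm.

**Assumption 1** *For $n=1,\dots,N$ we observe $X_n\in\mathbb R^I$ and a finite or infinite sequence $Y_n=(Y_{nj})_j$ with*
$$Y_{nj}=\sum_{i=1}^IX_{ni}\,\ell_j(\beta_i^\star)+e_{nj}.$$
*The $\ell_j$ are known bounded linear functionals on $\mathbb K$. The $e_n=(e_{nj})_j$ are i.i.d. centered Gaussian sequences with unknown covariance, independent of the predictors. We have $\|\beta_i^\star\|_{\mathbb K}\le1$ for all $i$, and $\mathcal S=\{i:\beta_i^\star\ne0\}$ has at most $I_0$ elements.*

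Any other known radius can be absorbed into $K$. Two observation schemes are of main interest.

**Example 1 (Common grid)** *Here $\mathbb K$ is a reproducing kernel Hilbert space and $\ell_j(\beta)=\beta(t_j)$ for finitely many points $t_j$. The vector $e_n$ includes both subject variation and measurement error.*

**Example 2 (White noise)** *Here $\ell_j(\beta)=\langle\beta,v_j\rangle$ for all $j\geq 1$, and*
$$e_{nj}=\langle\varepsilon_n,v_j\rangle+m^{-1/2}z_{nj}.$$
*The $\varepsilon_n$ are Gaussian in $\mathbb H$ with covariance operator $C$, and the $z_{nj}$ are independent standard normals. This is the usual idealization of $m\in[1,\infty]$ noisy measurements per curve. The case $m=\infty$ gives fully observed curves, as in the theory for FLAME.*

We estimate $L\beta_i^\star$ for a given compact operator $L:\mathbb K\to\mathbb H$. The main case is the inclusion $L=\mathrm{Id}$. For Sobolev kernels one may also take lower order derivatives or point evaluations.

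A *filter* is a map $Fy=\sum_jy_jf_j$, where finitely many of the $f_j\in\mathbb H$ are nonzero. We write $F\beta=\sum_j\ell_j(\beta)f_j$. With one standardized predictor, applying $F$ to the least squares estimate gives the worst-case risk
$$R(F)=N^{-1}\mathrm E\|Fe_1\|^2+\|F-L\|_{\mathbb K\to\mathbb H}^2.$$
Let $R_\infty$ be the infimum of $R(F)$ over all filters. Let $R_d$ be its minimum over filters that read only the first $d$ coordinates.

**Example 3 (One rough component)** *In Example 2 let $m=\infty$ and $\varepsilon_n=\xi_n\phi$ with $\phi\notin\mathbb K$. There are $g$ with $\langle g,\phi\rangle=1$ and $\|K^{1/2}g\|$ arbitrarily small. The map $y\mapsto y-\langle g,y\rangle\phi$ removes the error completely and barely moves the unit ball of $\mathbb K$. Thus the rough part of a curve, which a smoother would discard, reveals the error in its smooth part.*

FLINT searches for such a filter in a *menu* of pairs $(F,\rho)$, where $\rho$ is a computable bound on the bias of $F$. Split the subjects into three groups $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $N_1=\lfloor N/3\rfloor$. Write $\|r\|_{(s)}^2=N_1^{-1}\sum_{n\in\mathcal D_s}\|r_n\|^2$. The FLINT target function is
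$$\Big\|FY-\sum_iX_{\cdot i}b_i\Big\|_{(2)}+\sqrt N\,\rho+\lambda\sum_{i=1}^I\|b_i\|,\tag{2}$$
minimized over $(F,\rho)$ in the menu and $b\in\mathbb H^I$. As in FLAME, two norms are mixed. Here the $\mathbb K$ norm acts on the filter, through $\rho$, and the $\mathbb H$ norm induces sparsity.

## 3 Implementation and computational details

Let $\Sigma$ be the covariance of the predictors, with eigenvalues in $[1/\nu,\nu]$. Set
$$d=\lfloor N/50\rfloor,\qquad\lambda=4\sqrt{2\nu\log(2I)/N_1}.$$
Neither depends on the errors or on $I_0$. The algorithm has three steps.

1. Compute a minimizer $(\hat F,\hat\rho,\hat b)$ of (2).
2. For $n\in\mathcal D_3$ put $r_n=\hat FY_n-\sum_iX_{ni}\hat b_i$ and $Z_{ni}=(\Sigma^{-1}X_n)_i/(\Sigma^{-1})_{ii}$. Estimate $L\beta_i^\star$ by
$$\hat\beta_i=\hat b_i+\frac{\sum_{n\in\mathcal D_3}Z_{ni}r_n}{\sum_{n\in\mathcal D_3}Z_{ni}^2}.$$
3. Select $\hat{\mathcal S}=\{i:\|\hat\beta_i\|>2\lambda\|r\|_{(3)}\}$.

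The *basic menu* consists of all filters that read only the first $d$ coordinates, with $\rho=\|F-L\|_{\mathbb K\to\mathbb H}$. It does not use $\mathcal D_1$, and it makes (2) a single convex program.

The *extended menu* is designed for Example 2 with $\theta_j=j^{-2\alpha}$, $L=\mathrm{Id}$ and $m$ known. It can use far more frequencies than there are subjects. Let $\bar J=e^{\sqrt N}$ and $J_0=\lceil(Nm)^{1/(2\alpha+1)}\wedge\bar J\rceil$. For each power of two $J\le\bar J$, define the band $B_J=\{J,\dots,2J-1\}$. Let $\mathbf Y_J$ be the $d\times J$ matrix of band coordinates of $d$ subjects from $\mathcal D_1$. For $u_1,\dots,u_{J_0}\in\mathbb R^d$, the menu contains the pair
$$Fy=\sum_{j\le J_0}\big(y_j-u_j^\top\mathbf Y_Jy_{B_J}\big)v_j,\qquad
\rho^2=J_0^{-2\alpha}+J^{-2\alpha}\sum_{j\le J_0}u_j^\top(\mathbf Y_J\mathbf Y_J^\top-\tau_J\mathrm{Id})_+u_j.\tag{3}$$
Here $\tau_J=(\sqrt J-4\sqrt d)_+^2/m$, and $(\cdot)_+$ denotes the positive part. Subtracting $\tau_J$ removes the contribution of white noise that is orthogonal to all the signals and so causes no bias.

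For each $J$, (2) is again convex. With either menu it is a sum of norms of affine expressions in finitely many vectors, and its minimum is attained. The value of $\bar J$ was chosen so that the method does not depend on the parameters $a,\gamma$ of Theorem 3. The proof also works with the polynomial value $\bar J=N^{2+(1+a)/(2\alpha-2\gamma)}$.

## 4 Theoretical Properties

**Assumption 2** *The regression problem satisfies the following.*

1. ***Design:*** *The $X_n$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[1/\nu,\nu]$.*
2. ***Sample size:*** *$I\ge2$, $I_0\ge1$ and $N\ge A_0I_0\log(2I)$ for a sufficiently large constant $A_0$.*

The positive constants $A_0,A,c$, and those implicit in $\lesssim$, depend only on $\nu$. In Theorem 3 and its proof they may also depend on $\alpha,\gamma,a,M$.

We say that FLINT *achieves* $R$ if the following hold for every $\beta^\star$ allowed by Assumption 1.

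- **Estimation.** For every $i$ and every $x>0$,
$$P\big\{\|\hat\beta_i-L\beta_i^\star\|^2>A(1+x)R\big\}\le e^{-x}+e^{-cN}.$$
- **Selection.** With probability at least $1-I^{-1}-e^{-cN}$,
$$\{i:\|L\beta_i^\star\|^2>AR\log I\}\subset\hat{\mathcal S}\subset\mathcal S.$$

Our first result identifies $R_\infty$ as the correct oracle risk.

**Theorem 1** *Suppose Assumptions 1 and 2 hold, with any $K$, any compact $L$ and any error covariance.*

1. *FLINT with the basic menu achieves $R_d$.*
2. *Fix $i$ and set the other coefficients to zero. Every estimator $\tilde\beta_i$, even one that knows the error covariance, satisfies*
$$\sup_{\|\beta_i^\star\|_{\mathbb K}\le1}P\big\{\|\tilde\beta_i-L\beta_i^\star\|^2\ge cR_\infty\big\}\ge1/8.$$
3. *If each curve has at most $d$ measurements, then $R_d=R_\infty$. In Example 2 with $m<\infty$, we have $R_d\le(4+2\chi)R_\infty$, where*
$$\chi=m\Big(\|(\mathrm{Id}-P_d)C(\mathrm{Id}-P_d)\|+N\sup_{j>d}\theta_j\Big).$$

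Thus, on a grid of at most $N/50$ points or whenever $\chi$ is bounded, not knowing the covariance and the support costs only a constant factor. The estimation bound has no factor $\log I$ and needs no minimum signal or irrepresentable condition. If $\theta_j=j^{-2\alpha}$ and the operator norm in $\chi$ is $O(d^{-2\gamma})$, then $\chi$ is bounded for $m\lesssim N^{\min(2\gamma,\,2\alpha-1)}$.

We next compare this oracle with least squares, whose risk for fully observed curves is $\operatorname{tr}(C)/N$. Let $\Pi$ be the projection onto the closure of $\{p\in\mathbb H:C^{1/2}p\in\mathbb K\}$. Then $C_{\mathbb K}=C^{1/2}\Pi C^{1/2}$ is the $K$-absolutely continuous part of $C$ in the sense of Ando (1976).

**Theorem 2** *In Example 2 let $m=\infty$ and $L=\mathrm{Id}$, and fix $K$ and $C$. Then $NR_\infty\le\operatorname{tr}C_{\mathbb K}$ for every $N$, and $NR_\infty\to\operatorname{tr}C_{\mathbb K}$ as $N\to\infty$.*

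If the $v_j$ are eigenfunctions of $C$ and all $\theta_j>0$, then $C_{\mathbb K}=C$ and filtering gains nothing to first order. For Brownian errors and the first order periodic Sobolev space, $C_{\mathbb K}$ is the covariance of the Brownian bridge, and the trace drops from $1/2$ to $1/6$. If $C^{1/2}\mathbb H\cap\mathbb K=\{0\}$, the oracle risk is zero. The rate is then set by measurement noise and by the need to learn $C$. Our last theorem determines it for a large class of such errors.

Fix $\alpha>\gamma>0$, $a>1$ and $\theta_j=j^{-2\alpha}$. Consider
$$C=\sum_{l\ge1}l^{-a}\phi_l\otimes\phi_l,\qquad\phi_l=\sum_{j\ge1}j^{-\gamma-1/2}g_{lj}v_j.$$
Let $G_{k,J}$ be the matrix $(g_{lj})_{l\le k,\,j\in B_J}$. We write $C\in\mathcal C_M$ if, for all $k$, all powers of two $J$ and all unit vectors $w\in\mathbb R^k$,
$$\|G_{k,J}^\top w\|\le M(\sqrt k+\sqrt J),\qquad\text{and}\qquad\|G_{k,J}^\top w\|\ge\sqrt J/M\ \text{ when }J\ge Mk.\tag{4}$$
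In words, the components $\phi_l$ have smoothness exactly $\gamma$, and combining them does not make them smoother.

This is what happens when the components are independent Gaussian processes, as in Bayesian functional factor models. If the $g_{lj}$ are i.i.d. standard normal, then $P(C\in\mathcal C_M)\to1$ as $M\to\infty$ by Lemma 3. So almost every such $C$ lies in some $\mathcal C_M$. Let $M_0$ be an absolute constant for which this probability is at least $0.99$.

Define
$$k_*=\min\left\{N,\ \ m^{\frac1{a+2\gamma}},\ \ \Big[\tfrac1N(Nm)^{\frac{\alpha-\gamma}{\alpha}}\Big]^{\frac1a},\ \ \Big[\tfrac1N(N^3m^2)^{\frac{2(\alpha-\gamma)}{4\alpha+1}}\Big]^{\frac1a}\right\}$$
and
$$r_{N,m}=(Nm)^{-2\alpha/(2\alpha+1)}+N^{-1}(1\vee k_*)^{1-a}.$$

**Theorem 3** *Suppose Assumptions 1 and 2 hold in Example 2, with $\theta_j=j^{-2\alpha}$, $L=\mathrm{Id}$ and known $m\in[1,\infty]$. Let $M\ge M_0$.*

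1. *FLINT with the extended menu achieves $r_{N,m}$, uniformly over $C\in\mathcal C_M$.*
2. *Set all coefficients but the first to zero. Every estimator $\tilde\beta_1$ satisfies*
$$\sup_{C\in\mathcal C_M,\ \|\beta_1^\star\|_{\mathbb K}\le1}P\big\{\|\tilde\beta_1-\beta_1^\star\|^2\ge c\,r_{N,m}\big\}\ge1/8.$$
*Over the same class, every test of $\beta_1^\star=0$ against $\|\beta_1^\star\|^2\ge cN^{-1}(1\vee k_*)^{1-a}$ has worst-case error probabilities that sum to at least $0.9$.*
3. *Every $C\in\mathcal C_M$ has $C_{\mathbb K}=0$.*

So $r_{N,m}$ is the minimax rate, and FLINT attains it without knowing $a$, $\gamma$ or $M$. For $\alpha=2$, $\gamma=1/2$ and $a=2$, it compares with (1) as follows.

| Range of $m$ | Rate (1) | $r_{N,m}$ |
|---|---|---|
| $m\le N^{1/4}$ | $(Nm)^{-4/5}$ | $(Nm)^{-4/5}$ |
| $N^{1/4}\le m\le N^{1/3}$ | $N^{-1}$ | $N^{-1}$ |
| $N^{1/3}\le m\le N^{3}$ | $N^{-1}$ | $N^{-7/8}m^{-3/8}$ |
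| $m\ge N^3$ | $N^{-1}$ | $N^{-2}$ |

The number $k_*$ counts the error components that can be removed. Put
$$J_-(k)=\max\big\{k,\ (Nk^a)^{\frac1{2\alpha-2\gamma}}\big\},\qquad J_+(k)=\min\big\{(mk^{-a})^{\frac1{2\gamma}},\ (Nm^2k^{-2a})^{\frac1{4\gamma+1}}\big\}.$$
Comparing each term of $J_-$ with each term of $J_+$ gives the last three terms of $k_*$, together with the inequality $k^{4\gamma+1+2a}\le Nm^2$. That inequality follows from $k\le N$ and $k^{a+2\gamma}\le m$. Hence
$$k_*=\max\{k\in(0,N]:J_-(k)\le J_+(k)\}.\tag{5}$$
Above frequency $J_-$, the $k$th component can be told apart from the other components and from every admissible signal. Below $J_+$, its score is visible through the white noise and its shape can be learned from $N$ curves.

For fully observed curves, $r_{N,\infty}=N^{-a}$. By part 3 and Theorem 2, this is entirely the cost of not knowing $C$. Exact selection then needs only $\min_{i\in\mathcal S}\|\beta_i^\star\|^2>AN^{-a}\log I$, which is optimal up to the factor $\log I$.

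Some questions remain open. The constants in Theorems 1 and 3 are not sharp, and the rate $r_{N,m}$ is proved for the white noise model only. The class $\mathcal C_M$ excludes errors that share their eigenfunctions with $K$, as Theorem 2 shows it must. Finally, knowledge of $\Sigma$ is used in the correction step, although the filter itself requires only $\nu$.

# Supplemental Material

## A An oracle inequality for FLINT

We use three standard results, from Laurent and Massart (2000), Davidson and Szarek (2001) and Gordon (1988), respectively.

**Lemma 1** *Let $W$ be a centered Gaussian element with covariance $V$. Let $G$ be a $p\times q$ matrix of independent standard normals.*

1. *Each of the following events has probability at most $e^{-x}$:*
$$\|W\|^2>\operatorname{tr}V+2\sqrt{x\operatorname{tr}V^2}+2x\|V\|,\qquad\|W\|^2<\operatorname{tr}V-2\sqrt{x\operatorname{tr}V^2}.$$
2. *Each of the following events has probability at most $e^{-t^2/2}$:*
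$$\|G\|>\sqrt q+\sqrt p+t,\qquad\min_{\|w\|=1}\|G^\top w\|<\sqrt q-\sqrt p-t.$$
3. *Let $\mathcal T$ be a closed set of unit vectors in $\mathbb R^q$. Put $\mathrm w(\mathcal T)=\mathrm E\sup_{y\in\mathcal T}\langle g,y\rangle$, with $g$ standard normal. With probability at least $1-e^{-t^2/2}$,*
$$\min_{y\in\mathcal T}\|Gy\|\ge\sqrt{p-1}-\mathrm w(\mathcal T)-t.$$

Applying part 1 to $N_1$ independent copies of $W$, with $x=N_1/8$, shows that with probability at least $1-2e^{-N_1/8}$,
$$\tfrac14\mathrm E\|W\|^2\le N_1^{-1}\sum_n\|W_n\|^2\le4\,\mathrm E\|W\|^2.\tag{6}$$

The *rows* of a filter $F$ are the linear forms $y\mapsto\langle Fy,v_j\rangle$.

**Lemma 2** *Suppose Assumptions 1 and 2 hold, and condition on $\mathcal D_1$. Suppose that*

1. *every pair in the menu satisfies $\max_i\|(F-L)\beta_i^\star\|\le\rho$;*
2. *the rows of all its filters lie in a union of at most $e^{3\sqrt N}$ linear spaces of dimension at most $d+1$.*

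*Then, for any fixed pair $(F_0,\rho_0)$ in the menu, FLINT achieves $R_0=N^{-1}\mathrm E\|F_0e\|^2+\rho_0^2$, where $e$ is a new error sequence.*

**Proof**

**Step 1: A lower bound on the fit.** Fix one of the linear spaces. For $g$ in it and $\delta\in\mathbb R^I$, let $\sigma(g,\delta)^2=\operatorname{Var}\{g(e)+X^\top\delta\}$. We can write $g(e)+X^\top\delta$ as the inner product of a standard normal vector with a vector of length $\sigma(g,\delta)$ that is linear in $(g,\delta)$.

Let $\mathcal T$ be the set of these vectors for which $\sigma(g,\delta)=1$ and $\|\delta\|_1\le1/(2\lambda)$. Since $d+1\le N_1/16$ and $\mathrm E\|X\|_\infty\le\sqrt{2\nu\log(2I)}$,
$$\mathrm w(\mathcal T)\le\sqrt{d+1}+\frac{\mathrm E\|X\|_\infty}{2\lambda}\le\frac38\sqrt{N_1}.$$
Apply Lemma 1.3 with $t=\sqrt{N_1}/16$. By homogeneity, with probability at least $1-e^{-N_1/512}$,
$$\sigma(g,\delta)\le2\|g(e)+X^\top\delta\|_{(2)}+2\lambda\|\delta\|_1\qquad\text{for all }g,\delta.$$
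The case $2\lambda\|\delta\|_1>\sigma(g,\delta)$, which $\mathcal T$ does not cover, is trivial. A union bound extends the inequality to all the spaces, with failure probability $e^{-cN}$.

Now apply it to each $v_j$ coordinate and use Minkowski's inequality twice. For every $F$ in the menu and every $\Delta\in\mathbb H^I$,
$$\Big(\mathrm E\Big\|Fe+\sum_iX_i\Delta_i\Big\|^2\Big)^{1/2}\le2\Big\|Fe+\sum_iX_{\cdot i}\Delta_i\Big\|_{(2)}+2\lambda\sum_i\|\Delta_i\|.\tag{7}$$

**Step 2: The basic inequality.** Put $\Delta_i=\hat F\beta_i^\star-\hat b_i$, and let $\sigma$ be the left side of (7) at $(\hat F,\Delta)$. Then $\sum_i\|\Delta_i\|^2\le\nu\sigma^2$. For $i\in\mathcal S$, hypothesis 1 gives
$$\|\hat b_i\|\ge\|F_0\beta_i^\star\|-\rho_0-\hat\rho-\|\Delta_i\|,$$
while $\|\hat b_i\|=\|\Delta_i\|$ for $i\notin\mathcal S$. Compare (2) at the minimizer with its value at $(F_0,\rho_0,F_0\beta^\star)$, and use (7). This gives
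$$\frac\sigma2+(\sqrt N-\lambda I_0)\hat\rho\le\|F_0e\|_{(2)}+(\sqrt N+\lambda I_0)\rho_0+2\lambda\sum_{i\in\mathcal S}\|\Delta_i\|.$$
Assumption 2 ensures $\lambda\sqrt{\nu I_0}\le1/8$. Hence the last term is at most $\sigma/4$, and $\lambda I_0\le\sqrt N/8$. Applying (6) to $F_0e$, we conclude that with probability at least $1-e^{-cN}$,
$$\sigma^2/N+\hat\rho^2\lesssim R_0.\tag{8}$$

**Step 3: Estimation.** Condition also on $\mathcal D_2$. On $\mathcal D_3$ we have $r_n=\hat Fe_n+\sum_kX_{nk}\Delta_k$, so $\mathrm E\|r_n\|^2=\sigma^2$. Moreover, $\operatorname{Cov}(Z_{ni},X_{nk})=\mathbf 1_{\{i=k\}}\operatorname{Var}(Z_{ni})$ and $\operatorname{Var}(Z_{ni})\ge1/\nu$. Therefore $r_n=Z_{ni}\Delta_i+r_n'$, where $r_n'$ is centered Gaussian, independent of $Z_{ni}$, and $\mathrm E\|r_n'\|^2\le\sigma^2$. It follows that
$$\hat\beta_i-\hat F\beta_i^\star=\sum_nZ_{ni}r_n'\Big/\sum_nZ_{ni}^2.$$
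By Lemma 1.1, $\sum_nZ_{ni}^2\ge N_1/(2\nu)$ except with probability $e^{-N_1/16}$. A second application, given the $Z_{ni}$, yields
$$P\Big\{\|\hat\beta_i-\hat F\beta_i^\star\|>(1+\sqrt{2x})\,\sigma\sqrt{2\nu/N_1}\Big\}\le e^{-x}+e^{-N_1/16}.$$
Since $\|(\hat F-L)\beta_i^\star\|\le\hat\rho$, the estimation claim follows from (8).

**Step 4: Selection.** Take $x=2\log(2I)$ and a union bound over $i$, and apply (6) to $r$. With probability at least $1-I^{-1}-e^{-cN}$,
$$\max_i\|\hat\beta_i-\hat F\beta_i^\star\|\le\lambda\sigma\qquad\text{and}\qquad\lambda\sigma\le2\lambda\|r\|_{(3)}\le4\lambda\sigma.$$
Then no null predictor is selected, and every $i$ with $\|L\beta_i^\star\|>\hat\rho+5\lambda\sigma$ is selected. By (8), $(\hat\rho+5\lambda\sigma)^2\lesssim R_0\log I$. ∎

## B Proofs

### Proof of Theorem 1

**Part 1.** The basic menu satisfies hypothesis 1 of Lemma 2 by definition. Its rows lie in a single space of dimension at most $d$. Apply the lemma with a filter that attains $R_d$.

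**Part 2.** Let $\Omega$ range over the nonnegative operators on $\mathbb K$ with trace at most one. This set is convex and weak-$*$ compact. Define
$$\Phi(F,\Omega)=N^{-1}\mathrm E\|Fe\|^2+\operatorname{tr}\{(F-L)\Omega(F-L)^*\}.$$
This function is convex in $F$. Since $F-L$ is compact, it is affine and weak-$*$ continuous in $\Omega$. Also $\max_\Omega\Phi(F,\Omega)=R(F)$. The minimax theorem of Fan (1953) therefore gives an $\Omega$ with $\inf_F\Phi(F,\Omega)=R_\infty$.

Give $\beta_i^\star$ the prior $\mathcal N(0,\Omega/100)$ on $\mathbb K$. By Markov's inequality, it leaves the unit ball with probability at most $1/100$. Likewise, $s^2=\sum_nX_{ni}^2$ is at most $4\nu N$ with probability at least $3/4$.

Given the design, the sequence $\ell_j(\beta_i^\star)+e_j/s$ is sufficient. The posterior of $L\beta_i^\star$ is Gaussian with some covariance $V$. By martingale convergence its mean is a limit of filters, so when $s^2\le4\nu N$,
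$$\operatorname{tr}V=\inf_F\Big[s^{-2}\mathrm E\|Fe\|^2+\tfrac1{100}\operatorname{tr}\{(F-L)\Omega(F-L)^*\}\Big]\ge\frac{R_\infty}{100\nu}.$$
If $W\sim\mathcal N(0,V)$, then $\mathrm E\|W\|^4\le3(\operatorname{tr}V)^2$. The Paley–Zygmund inequality gives $P(\|W\|^2\ge\operatorname{tr}V/4)\ge3/16$. By Anderson's inequality the same bound holds for every shift of $W$, and hence for the posterior error of any estimator. Finally, $\frac34\cdot\frac3{16}-\frac1{100}>\frac18$.

**Part 3.** The first claim is immediate. For the second, write $P^\perp=\mathrm{Id}-P_d$. For any filter $F$,
$$R(FP_d)\le2R(F)+2\|F\|_F^2\Big\{\frac{\|P^\perp CP^\perp\|+1/m}N+\sup_{j>d}\theta_j\Big\}.$$
The white noise gives $\|F\|_F^2\le m\,\mathrm E\|Fe\|^2\le mNR(F)$, and the claim follows. ∎

### Proof of Theorem 2

For $u\in\mathbb H$ let
$$D(u)=\inf_g\big\{\|C^{1/2}g\|^2+N\|K^{1/2}(g-u)\|^2\big\},$$
where $g$ has finitely many nonzero coordinates. This is the squared distance in $\mathbb H^2$ from $(0,\sqrt NK^{1/2}u)$ to the subspace $\{(C^{1/2}g,\sqrt NK^{1/2}g)\}$. Thus $D(u)$ is the supremum of $\langle u,\sqrt NK^{1/2}q\rangle^2$ over pairs $(p,q)$ of norm at most one with $C^{1/2}p+\sqrt NK^{1/2}q=0$.

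For such a pair $C^{1/2}p\in\mathbb K$, so $p=\Pi p$. Consequently
$$D(u)\le\|\Pi C^{1/2}u\|^2=\langle u,C_{\mathbb K}u\rangle.$$
Build a filter whose first $J$ rows nearly attain $D(v_1),\dots,D(v_J)$ and whose other rows vanish. This gives $NR_\infty\le\operatorname{tr}C_{\mathbb K}+N\sup_{j>J}\theta_j$. Now let $J\to\infty$.

Conversely, choose an orthonormal basis $\{p_l\}$ of the range of $\Pi$ with $h_l=C^{1/2}p_l\in\mathbb K$. Take filters $F_N$ with $NR(F_N)\le NR_\infty+1/N$. By the upper bound, $\|F_N-\mathrm{Id}\|_{\mathbb K\to\mathbb H}\to0$, so $F_Nh_l\to h_l$ for each $l$. Since
$$NR(F_N)\ge\|F_NC^{1/2}\|_F^2\ge\sum_l\|F_Nh_l\|^2,$$
Fatou's lemma gives $\liminf NR_\infty\ge\sum_l\|h_l\|^2=\operatorname{tr}C_{\mathbb K}$. ∎

### A lemma on the class $\mathcal C_M$

Given $k$ and $J$, put $\kappa=k^{-a}$ and $\omega=J^{-2\gamma}$. Let $\phi_{l,J}\in\mathbb R^J$ hold the coordinates of $\phi_l$ in $B_J$. Let $\Psi$ be the $k\times J$ matrix with rows $\phi_{1,J},\dots,\phi_{k,J}$, and let $T=\sum_{l>k}l^{-a}\phi_{l,J}\phi_{l,J}^\top$.

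**Lemma 3** *If the $g_{lj}$ are i.i.d. standard normal, then (4) holds with probability tending to one as $M\to\infty$. For every $C\in\mathcal C_M$ and $k\ge1$,*
$$\sum_{l\le k}\|\phi_l\|^2\lesssim k,\qquad\sum_{l>k}l^{-a}\|\phi_l\|^2\lesssim k\kappa.$$
*If also $J\ge Mk$, then $\Psi\Psi^\top\succeq c\,\omega\,\mathrm{Id}$, $\|T\|\lesssim\omega\kappa$ and $\operatorname{tr}T\lesssim k\omega\kappa$.*

**Proof** For $M\ge16$, Lemma 1.2 bounds the probability that (4) fails by
$$\sum_{k,J}e^{-(M-1)^2(k+J)/2}+\sum_{J\ge M}e^{-J/32},$$
which tends to zero. In the second sum it suffices to treat $k=\lfloor J/M\rfloor$.

Under (4), $\|G_{k,J}\|_F^2\le\min(k,J)\|G_{k,J}\|^2\le4M^2kJ$. Hence $\sum_{l\le k}\|\phi_{l,J}\|^2\lesssim kJ^{-2\gamma}$ for all $k$ and $J$. Summing over bands gives the first bound.

Now split $l>k$ into the groups $2^tk<l\le2^{t+1}k$, $t\geq0$. Up to constants, group $t$ contributes at most $2^{t(1-a)}k\kappa$ to the second sum and $2^{t(1-a)}k\omega\kappa$ to $\operatorname{tr}T$. To $\|T\|$ it contributes at most a constant times
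$$(2^tk)^{-a}J^{-2\gamma-1}(2^tk+J)\lesssim2^{t(1-a)}\omega\kappa.$$
These terms are summable because $a>1$. The bound on $\Psi\Psi^\top$ is the second half of (4). ∎

### Proof of Theorem 3.1

The rows of the filters (3) lie in the spaces spanned by one coordinate $j\le J_0$ and the rows of one $\mathbf Y_J$. So hypothesis 2 of Lemma 2 holds. We show that, outside an event of probability $e^{-cN}$ determined by $\mathcal D_1$, hypothesis 1 holds and the menu contains a pair with $R_0\lesssim r_{N,m}$.

**Step 1: The bias bounds are valid.** Write $\mathbf Y_J=\mathbf W+m^{-1/2}\mathbf Z$, where $\mathbf Z$ is the white noise. Let $\Pi_J$ project $\mathbb R^J$ onto the span of the rows of $\mathbf W$ and the band coordinates of the $\beta_i^\star$. This projection is independent of $\mathbf Z$ and has rank at most $d+I_0\le2d$. We have
$$\mathbf Y_J\mathbf Y_J^\top=\mathbf Y_J\Pi_J\mathbf Y_J^\top+m^{-1}\mathbf Z(\mathrm{Id}-\Pi_J)\mathbf Z^\top.$$
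If $\tau_J>0$, then $\sqrt{J-2d}-2\sqrt d\ge\sqrt J-4\sqrt d>0$. By Lemma 1.2, the last matrix then dominates $\tau_J\mathrm{Id}$ except with probability $e^{-d/2}$. For $\tau_J=0$ this is trivial. So, for all bands simultaneously,
$$0\preceq\mathbf Y_J\Pi_J\mathbf Y_J^\top\preceq\mathbf Y_J\mathbf Y_J^\top-\tau_J\mathrm{Id}.$$
In particular, the positive part in (3) can be dropped. The band coordinates of $\beta_i^\star$ have norm at most $J^{-\alpha}$ and are fixed by $\Pi_J$. Hence
$$(u^\top\mathbf Y_J\beta^\star_{i,B_J})^2\le J^{-2\alpha}u^\top(\mathbf Y_J\mathbf Y_J^\top-\tau_J\mathrm{Id})u\qquad\text{for all }u.$$
Together with $\|(\mathrm{Id}-P_{J_0})\beta_i^\star\|\le J_0^{-\alpha}$, this proves hypothesis 1.

**Step 2: Choice of band.** Since $\bar J^{-2\alpha}\le N^{-a}\le r_{N,m}$,
$$J_0/(Nm)+J_0^{-2\alpha}\lesssim r_{N,m}.\tag{9}$$
Put $c_1=\min(1/M,\,1/2000)$. If $k_*<1/c_1$, take all $u_j=0$. Then $R_0\lesssim r_{N,m}$, by (9) and $\operatorname{tr}C\lesssim1$.

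Otherwise let $k=\lfloor c_1k_*\rfloor$, and let $J$ be the smallest power of two that is at least $J_-(k_*)$. Then $Mk\le J\le\bar J$ and $k\le d/20$. By (5), $J\le2J_+(k_*)$. Therefore
$$NJ^{-2\alpha}\le\omega\kappa,\qquad1/m\lesssim\omega\kappa,\qquad\sqrt{J/N}\,/\,m\lesssim\omega\kappa.\tag{10}$$
Let $T_m=T+\mathrm{Id}/m$, and note that $J/m-\tau_J\le8\sqrt{Jd}/m$. Lemma 3 and (10) give
$$\|T_m\|\lesssim\omega\kappa,\qquad\operatorname{tr}T_m^2\lesssim N(\omega\kappa)^2,\qquad\operatorname{tr}T_m-\tau_J\lesssim N\omega\kappa.\tag{11}$$

**Step 3: A filter that cancels $k$ components.** Let $d'=d-I_0\ge d/2$. Choose a $d\times d'$ matrix $O$ with orthonormal columns that are orthogonal to the relevant predictor columns of the $d$ subjects. The rows of $O^\top\mathbf Y_J$ are then i.i.d. pure errors, so
$$O^\top\mathbf Y_J=\Xi\Lambda\Psi+\mathbf U.$$
Here $\Lambda=\operatorname{diag}(l^{-a/2})_{l\le k}$ and $\Xi$ is a $d'\times k$ standard normal matrix. The matrix $\mathbf U$ is independent of $\Xi$ and has i.i.d. $\mathcal N(0,T_m)$ rows.

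Let $Q$ project $\mathbb R^{d'}$ onto the orthogonal complement of the $k$ columns of $\mathbf U\Psi^\top$. By Lemma 1.2, $\Xi^\top Q\Xi\succeq cN\,\mathrm{Id}$ except with probability $e^{-cN}$. For $j\le J_0$ define
$$p_j=(\langle\phi_l,v_j\rangle)_{l\le k},\qquad w_j=(\Psi\Psi^\top)^{-1}p_j,\qquad q_j=Q\Xi(\Xi^\top Q\Xi)^{-1}\Lambda^{-1}w_j,$$
and set $u_j=Oq_j$. Let $(F_0,\rho_0)$ be the resulting pair (3). With $\zeta_j=\mathbf U^\top q_j$,
$$h_j:=\mathbf Y_J^\top u_j=\Psi^\top w_j+\zeta_j,\qquad\Psi\zeta_j=0,\qquad\Psi h_j=p_j.$$
Lemma 3 also gives
$$\|\Psi^\top w_j\|^2\lesssim\frac{\|p_j\|^2}\omega,\qquad\|q_j\|^2\lesssim\frac{\|p_j\|^2}{N\kappa\omega^2}.\tag{12}$$

Condition on $\Xi$ and $\mathbf U\Psi^\top$, which fixes $q_j$. The rows of $\mathbf U$ remain independent and Gaussian, with a common covariance $T'\preceq T_m$. Their means are a fixed linear function of the corresponding rows of $\mathbf U\Psi^\top$. Since $q_j^\top\mathbf U\Psi^\top=0$, it follows that $\zeta_j\sim\mathcal N(0,\|q_j\|^2T')$.

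Apply Lemma 1.1 with $x=N$ to $T_m^{1/2}\zeta_j$ and to $\zeta_j$, and use (11) and (12). Except with probability $2J_0e^{-N}$, for all $j\le J_0$,
$$\begin{aligned}\zeta_j^\top T_m\zeta_j&\lesssim N(\omega\kappa)^2\|q_j\|^2\lesssim\kappa\|p_j\|^2,\\ \|\zeta_j\|^2-\tau_J\|q_j\|^2&\lesssim N\omega\kappa\|q_j\|^2\lesssim\|p_j\|^2/\omega.\end{aligned}\tag{13}$$

**Step 4: Its risk.** Because $\Psi h_j=p_j$, the first $k$ components of a new error cancel exactly in $\langle F_0e,v_j\rangle=e_j-h_j^\top e_{B_J}$. Hence
$$\operatorname{Var}\langle F_0e,v_j\rangle\le2\sum_{l>k}l^{-a}\langle\phi_l,v_j\rangle^2+\frac2m+2h_j^\top T_mh_j.$$
By (11)–(13), $h_j^\top T_mh_j\lesssim\kappa\|p_j\|^2$. Lemma 3 gives $\sum_j\|p_j\|^2\lesssim k$, so $\mathrm E\|F_0e\|^2\lesssim k\kappa+J_0/m$.

For the bias, note that $\zeta_j\perp\Psi^\top w_j$ and $\|u_j\|=\|q_j\|$. By (10), (12) and (13),
$$\rho_0^2-J_0^{-2\alpha}=J^{-2\alpha}\sum_{j\le J_0}\big(\|\Psi^\top w_j\|^2+\|\zeta_j\|^2-\tau_J\|q_j\|^2\big)\lesssim\frac{J^{-2\alpha}k}\omega\le\frac{k\kappa}N.$$
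Since $k\kappa\asymp k_*^{1-a}$, (9) gives $R_0\lesssim r_{N,m}$. Lemma 2 completes the proof. ∎

### Proof of Theorem 3.2

**Step 1: The nonparametric term.** Let $m<\infty$ and $J=\lceil(Nm)^{1/(2\alpha+1)}\rceil$. If a filter has $\|Fv_j\|\ge1/2$ for all $j\le J$, then $R(F)\ge J/(4Nm)$. Otherwise $R(F)\ge J^{-2\alpha}/4$. So $R_\infty\gtrsim(Nm)^{-2\alpha/(2\alpha+1)}$ for every $C$, and Theorem 1.2 gives this term.

It remains to prove the testing claim. That claim gives the second term of $r_{N,m}$, because thresholding $\|\tilde\beta_1\|$ at half the separation is a test.

**Step 2: Reduction to two mixtures.** Draw the $g_{lj}$ i.i.d. standard normal, and write $\varepsilon_n=\sum_ll^{-a/2}\xi_{nl}\phi_l$. Let $\mathbb P_0$ be the resulting law of the data when $\beta_1^\star=0$. Let $\mathbb P_1$ be the law when $\beta_1^\star=\beta$, where $\beta$ is a function of $g$ and of a small constant $\epsilon$, defined below. We will show two facts.

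- (a) Each of the events $\|\beta\|_{\mathbb K}\le1$ and $\|\beta\|^2\ge c\epsilon^2N^{-1}(1\vee k_*)^{1-a}$ has probability at least $0.99$.
- (b) Given any design with $\sum_nX_{n1}^2\le100\nu N$, the total variation distance between the two laws is $O(\epsilon)$.

The design condition and the event $C\in\mathcal C_M$ each have probability at least $0.99$. So for small $\epsilon$ the distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $0.02$. The two priors put mass at most $0.01$ and $0.03$ outside their hypotheses. The error probabilities of any test therefore sum to at least $0.94$.

Condition on such a design. Rotate the subjects so that the first predictor column is $x\mathbf e_1$, with $x^2\le100\nu N$. This does not change the law of the errors. Put $\xi_l=(\xi_{nl})_{n\le N}$ and $\Gamma=\sum_ll^{-a}\xi_l\xi_l^\top$. Under $\mathbb P_0$, given the $\xi_l$, the columns $(Y_{nj})_{n\le N}$ are independent over $j$ with laws
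$$\mathcal N\big(0,\ j^{-2\gamma-1}\Gamma+\mathrm{Id}/m\big).\tag{14}$$
Below we bound Kullback–Leibler divergences after revealing latent variables, which can only increase them. Pinsker's inequality then gives (b).

**Step 3: The case $k_*=N$.** Take $\beta=\epsilon N^{-a/2}v_1$, so that (a) holds. Only the mean of the first column in (14) changes. The divergence is at most
$$\tfrac12\epsilon^2N^{-a}x^2\,\mathrm E(\Gamma^{-1})_{11}.$$
Now $\Gamma\succeq(3N)^{-a}\sum_{l\le3N}\xi_l\xi_l^\top$, and the inverse of this Wishart sum has mean $\mathrm{Id}/(2N-1)$. So the divergence is $O(\epsilon^2)$.

**Step 4: The case $k_*<N$.** Here $m<\infty$. Put
$$k=2\lceil k_*\rceil,\qquad\kappa=k^{-a},\qquad J=\max\big\{k/2,\ \lfloor(N/\kappa)^{1/(2\alpha-2\gamma)}\rfloor\big\}.$$
Since $k_*<N$ and $k>k_*$, (5) and the monotonicity of $J_\pm$ give $J_-(k)>J_+(k)$. Also $J\ge J_-(k)/2$. Hence
$$\min\big\{m\kappa J^{-2\gamma},\ Nm^2\kappa^2J^{-4\gamma-1}\big\}\lesssim1.\tag{15}$$

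Let $g_j=(g_{lj})_{k<l\le2k}$. Let $w$ be the unit vector along the projection of $g_1$ onto the orthogonal complement of $g_2,\dots,g_{k/2}$. Define
$$\psi=\sum_{k<l\le2k}w_l\phi_l,\qquad\beta=\epsilon\sqrt{\kappa/N}\,P_J\psi.$$
The coordinates $\psi_j=\langle\psi,v_j\rangle$ satisfy $\psi_1^2\sim\chi^2_{k/2+1}$ and $\psi_j=0$ for $2\le j\le k/2$. For $j>k/2$ we have $\psi_j\sim\mathcal N(0,j^{-2\gamma-1})$. Thus $\|\beta\|^2\ge c\epsilon^2k\kappa/N$ with probability at least $0.99$. Moreover,
$$\mathrm E\|\beta\|_{\mathbb K}^2=\frac{\epsilon^2\kappa}N\Big(\frac k2+1+\sum_{k/2<j\le J}j^{2\alpha-2\gamma-1}\Big)\lesssim\epsilon^2,$$
because the sum is either empty or $O(N/\kappa)$. Since $k\asymp1\vee k_*$, Markov's inequality proves (a).

For (b), put $s=\epsilon x\sqrt{\kappa/N}$, so that $s^2\lesssim\epsilon^2\kappa$. Under $\mathbb P_1$ the first subject is shifted by $sP_J\psi$. Let $\mathbb P'$ be the law under which it is shifted by $s\psi$ instead.

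Given $g$, adding $s\psi$ is the same as shifting the scores $\xi_{1l}$ by $s\,l^{a/2}w_l$. The divergence between $\mathbb P_0$ and $\mathbb P'$ is therefore at most $s^2(2k)^a/2\lesssim\epsilon^2$.

We compare $\mathbb P'$ with $\mathbb P_1$ in two ways. First, reveal all $g_{lj}$ and all $\xi_l$. Only the white noise remains, so the divergence is at most
$$\tfrac12ms^2\,\mathrm E\|(\mathrm{Id}-P_J)\psi\|^2\lesssim\epsilon^2m\kappa J^{-2\gamma}.$$

Second, reveal the $\xi_l$ and only those $g_{lj}$ with $j\le J$. These determine $w$. The first $J$ columns have the same conditional law under $\mathbb P'$ and $\mathbb P_1$, and they are independent of the rest. The later columns follow (14) under $\mathbb P_1$. Under $\mathbb P'$ they follow (14) with $\Gamma$ replaced by
$$\Gamma'=\Gamma+s(\mathbf e_1\eta^\top+\eta\mathbf e_1^\top)+s^2\mathbf e_1\mathbf e_1^\top,\qquad\eta=\sum_{k<l\le2k}l^{-a/2}w_l\xi_l.$$
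Since $\mathrm E\|\eta\|^2\le N\kappa$, we have $\mathrm E\|\Gamma'-\Gamma\|_F^2\lesssim\epsilon^2N\kappa^2$. For centered normals with covariances $V,V'\succeq\mathrm{Id}/m$, the two divergences sum to
$$\tfrac12\operatorname{tr}\{V^{-1}(V'-V)V'^{-1}(V'-V)\}\le\tfrac12m^2\|V'-V\|_F^2.$$
Summing over $j>J$ bounds the divergence by a constant times $\epsilon^2Nm^2\kappa^2J^{-4\gamma-1}$.

By (15), one of the two bounds is $O(\epsilon^2)$. Pinsker's inequality and the triangle inequality give (b). ∎

### Proof of Theorem 3.3

Every nonzero $h\in C^{1/2}\mathbb H$ has the form $\sum_ll^{-a/2}t_l\phi_l$ with $0\ne t\in\ell^2$. Take $k=\lfloor J/M\rfloor$ in Lemma 3. The coordinates of $h$ in $B_J$ then have norm at least
$$J^{-\gamma}\Big\{c\Big(\sum_{l\le k}l^{-a}t_l^2\Big)^{1/2}-Ak^{-a/2}\|t\|\Big\}.$$
The expression in braces has a positive limit as $J\to\infty$. For an element of $\mathbb K$ the same norm is $O(J^{-\alpha})$, and $\alpha>\gamma$. So $C^{1/2}\mathbb H\cap\mathbb K=\{0\}$, and $C_{\mathbb K}=0$. ∎
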